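\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\noindent{\it Proof.} }{\hfill$\Box$\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}
\begin{frontmatter}

\title{Linear-Time Vector Packing with Word-Size Weights at Most $\rho$:\\
The Best Ratio Is $\Theta(d^{1/(\lfloor 1/\rho\rfloor+1)})$ under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $d$-dimensional vector packing when no weight exceeds a fraction $\rho$ of the bin capacity. Otoo, Pinar and Rotem reached the ratio $1/(1-\rho)$ in linear time for $d=2$, and asked how well linear-time algorithms can do under such size constraints. We answer this for fixed $d$ and $\rho$ and polynomially bounded integer weights, allowing polylogarithmically many extra bins. Let $k=\lfloor 1/\rho\rfloor+1$. We give a $\Theta(n)$-time algorithm with ratio $\frac{k}{k-1}\lfloor d/2\rfloor^{1/k}+\varepsilon$, which improves to $\frac{k}{k-1}+\varepsilon$ for $d\le5$. Under Gap-ETH, the best ratio in linear time is $\Theta(d^{1/k})$ for all $d\ge2$ and all $\rho$, and so it is $\Theta(\sqrt d)$ for $\rho=1$. Under ETH and for all small enough $\rho$, the best ratio is exactly $\frac{k}{k-1}$ for $2\le d\le5$, and $1/(1-\rho)$ can be reached in linear time if and only if $d\le5$.
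\end{abstract}

\begin{keyword}
Approximation algorithms, Vector packing, Linear time, Exponential Time Hypothesis
\end{keyword}
\end{frontmatter}

\section{Introduction}

Bin packing asks for a partition of $n$ numbers into as few bins as possible so that no bin sums to more than a capacity $W$. In $d$-dimensional vector packing, an item is a vector $x=(x_1,\ldots,x_d)$ of nonnegative weights, and a bin $B$ is feasible if
\[
\sum_{x\in B}x_j\le W\quad\mbox{for } j=1,\ldots,d .
\]
When files are allocated to disks, two further features appear. The input is so large that only a few scans are affordable, and no single weight exceeds a small fraction $\rho$ of the capacity. For this setting, Otoo, Pinar and Rotem~\cite{OPR} turned an algorithm of Chang, Hwang and Park~\cite{CHP} into a linear-time algorithm with ratio $1/(1-\rho)$ for $d=2$. They noted the ratio $2/(1-\rho)$ for $d=3$, and left open whether linear time permits better bounds under size constraints.

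In this paper we determine the best linear-time ratio up to an absolute constant factor for every $d$ and $\rho$, and exactly for $d\le 5$ and small $\rho$. The lower bounds are conditional on the Exponential Time Hypothesis (ETH) or its gap version. Throughout, $d$ and $\rho$ are constants, weights are integers, $W\le n^{O(1)}$, and an additive term of $(\log n)^{O(1)}$ bins is allowed. Let $k=\lfloor1/\rho\rfloor+1$, so that at least $k$ items are needed to overload a bin.

\begin{itemize}
\item We give a $\Theta(n)$-time algorithm with ratio $\frac{k}{k-1}\lfloor d/2\rfloor^{1/k}+\varepsilon$ (Theorem~\ref{thm:alg}). For $\rho<1$ and small $\varepsilon$, this is less than $(d/2)^\rho/(1-\rho)$. For $d\le5$ the ratio is $\frac k{k-1}+\varepsilon$.
\item Under Gap-ETH, the best linear-time ratio is $\Theta(d^{1/k})$. Its logarithm is $(1+o(1))(\ln d)/k$ as $d\to\infty$, uniformly in $\rho$ (Theorem~\ref{thm:low}).
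\item Under ETH and for small enough $\rho$, the best linear-time ratio is exactly $\frac{k}{k-1}$ for $2\le d\le5$, and it exceeds $1/(1-\rho)$ for $d\ge6$ (Theorem~\ref{thm:low}). So the bound of~\cite{OPR} is tight as $\rho$ decreases to $1/k$, and it extends to five dimensions but not to six.
\end{itemize}
The lower bounds hold for time $f(d,\rho)\,n^c$ with any fixed $c$. The constants in the algorithm are very large, and we do not claim that it is practical.

For unrestricted weights, the classical linear-time ratio is $d+\varepsilon$, due to Fernandez de la Vega and Lueker~\cite{FL}. Yao~\cite{Yao} showed that decision trees of depth $o(n\log n)$ cannot beat $d$ on real inputs. Our case $\rho=1$ gives $\sqrt{2d}+\varepsilon$, so this barrier does not apply to weights that fit in a machine word. If the exponent of the running time may grow with $d$, the ratio $\ln d+1+\varepsilon$ is possible~\cite{BCS}. It was slightly improved in~\cite{KMS}, and $\Omega(\log d)$ is necessary unless P${}={}$NP~\cite{San}. Our lower bound shows that, under Gap-ETH, the exponent must grow. For $d=4$ and $d=5$ our ratio $2+\varepsilon$ is below the polynomial-time ratios of about $2.39$ and $2.61$ in~\cite{KMS}, although those hold for weights of any precision. For small weights, Azar, Das and Sun~\cite{ADS} obtain the ratio $1+6\varepsilon$ in randomized time $O(dn\log n)$ when $\rho\le\varepsilon^2/(24\log(d/\varepsilon))$. For fixed $d$, our algorithm needs only $\rho=O(\varepsilon/\log d)$. Ray~\cite{Ray}, repairing a proof of Woeginger~\cite{Woe}, excluded an asymptotic approximation scheme for $d=2$.

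The work closest to ours in method is that of Doron-Arad, Kulik and Manurangsi~\cite{DKM}. They find a $\sqrt d$ threshold under Gap-ETH for multidimensional \emph{knapsack} with bounded weights, and Lemma~\ref{lem:remove} builds on their idea of rounding both a weight and its complement. Our algorithm uses the linear grouping of~\cite{FL} in each dimension separately. Bansal, Eli\'a\v s and Khan~\cite{BEK} showed that one dimension can be kept exact under rounding. We keep half of the dimensions of each bin exact. The lower bound needs more than a knapsack reduction, because every item must be packed and not just those that encode a solution. We obtain this from secret sharing, in the spirit of~\cite{ISW,IKOS}.

\section{Notation}

An instance $I$ has $n$ nonzero items with integer weights in $[0,\rho W]$, where $0<\rho\le1$, $d\ge2$, and $W\le n^b$ for a constant $b$. We use a word RAM with $\Theta(\log n)$-bit words. Put
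\[
k=\lfloor1/\rho\rfloor+1,\qquad m=\lfloor d/2\rfloor,\qquad U=W/(k-1),\qquad L=\lceil\log_2(W+1)\rceil .
\]
All weights are at most $U$. After scaling we may assume that $U$ is an integer and $L\ge2$.

$\OPT(I)$ is the least number of bins. A \emph{configuration} is a multiset of item vectors that fits in a bin. $\LP(I)$ is the least total weight of configurations that covers each vector as often as it occurs in $I$. Rounding up a basic optimal solution gives a packing with at most
\begin{equation}\label{eq:lp}
\LP(I)+(\mbox{number of distinct vectors in } I)
\end{equation}
bins.

An algorithm has \emph{ratio} $\tau$ if it uses at most $\tau\,\OPT(I)+(\log n)^{O(1)}$ bins. For $c\ge1$, let $R_c(d,\rho)$ be the infimum of all $\tau$ such that, for every $b$, some deterministic $O(n^c)$-time algorithm has ratio $\tau$. The hidden constants may depend on $d$, $\rho$, $\tau$ and $b$.

A vertex set of a hypergraph is \emph{independent} if it contains no edge. The fractional chromatic number is the least total weight of independent sets that covers every vertex at least once. Let $\chi(m,k)$ be its supremum over all $k$-uniform hypergraphs with at most $m$ edges.

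\section{The Algorithm}

Algorithm~\ref{alg} has two parameters. The first is a small constant $\eta\le1/(k-1)$, which is a power of two. The second is $Q=L^{c_0}$, where $c_0$ is a large constant that depends only on $d$ and $\eta$.

\begin{algorithm}[ht]
Call an item \emph{small} if all its weights are at most $\eta W/2$. Round each positive weight $w$ of a small item up to a multiple of $\max\{1,\eta2^{\lfloor\log_2w\rfloor}\}$\;
For each resulting vector $x$, tie the items rounded to $x$ into \emph{bundles} of $\lfloor\eta W/\|x\|_\infty\rfloor$ items, and put those left over in one bin of their own\;
Let $I_1$ consist of the bundles, with their rounded weights, and the items that are not small. Let $N=|I_1|$\;
In each dimension, find the weights of rank $\lceil aN/Q\rceil$ in $I_1$ for $a=1,\ldots,Q$. Round every weight $x_j$ up to the nearest such \emph{quantile} $\hat x_j$. Call the result $\hat I$\;
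Find a basic optimal solution of $\LP(\hat I)$ and round it up\;
Permute the array of items so that each bin is contiguous\;
\caption{Pack\_By\_Quantiles}\label{alg}
\end{algorithm}

Weights are only rounded up, so the output is feasible. Line 1 increases a weight by a factor of at most $1+\eta$ and leaves $L^{O(1)}$ distinct small vectors. Every item of $I_1$ has its largest weight in $(\eta W/2,U]$. Hence a feasible bin of $I_1$ holds at most $K=2d/\eta$ items, and $N\le K\,\OPT(I_1)$.

The algorithm is short, and the work lies in bounding the loss in line 4. We first dispose of the bundles.

\begin{lemma}\label{lem:bundle}
$\OPT(I_1)\le(1+d\eta)(1+2\eta)\OPT(I)+d+2$.
\end{lemma}
\begin{pf}
Take an optimal packing of $I$ with $M$ bins, and keep the items that are not small in place. For a bundle of $g$ items, assign a fraction $(1-\eta)/g$ of the bundle to the bin of each of its items. No load increases, since $(1-\eta)(1+\eta)\le1$. The bundles weigh at most $2MW$ in each dimension, so the remaining $\eta$-fractions can be spread evenly over $\lceil2\eta M\rceil$ new bins.

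This is a feasible fractional assignment of the bundles to $M'=M+\lceil2\eta M\rceil$ bins. The polytope of such assignments has one equation per bundle and $dM'$ capacity constraints. At a vertex, therefore, at most $dM'$ bundles are split. We pack those, $1/\eta$ to a bin, into $\lceil\eta dM'\rceil$ further bins.
\end{pf}

The next lemma lets us analyze line 4 with any short list of thresholds, even though the algorithm does not know the list.

\begin{lemma}\label{lem:quant}
Let $\Theta_1,\ldots,\Theta_d$ be sets of reals that contain $U$ and have total size $P$. Let $x^+_j$ be the least element of $\Theta_j$ that is at least $x_j$. Then $\hat x\le x^+$ for all but at most $PN/Q$ items $x$ of $I_1$.
\end{lemma}
\begin{pf}
If $\hat x_j>x^+_j$, then $x_j\le\theta<\hat x_j$ for some $\theta\in\Theta_j$. For a given $\theta$, all such weights lie strictly below the first quantile that exceeds $\theta$, and strictly above the preceding quantile if there is one. There are at most $N/Q$ of them.
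\end{pf}

We use two kinds of thresholds. The first kind is geometric. Let $\Theta^\circ$ consist of $0$, $U$, and all numbers $(1+\frac1{2K})^a$ and $U-(1+\frac1{2K})^a$ in $[0,U]$ with integer $a\ge0$. It has $O(KL)$ elements. Let $x^\circ$ be $x$ with each weight rounded up to $\Theta^\circ$. Since weights are integers,
\begin{equation}\label{eq:geo}
x^\circ_j-x_j\le\frac{\min\{x_j,\,U-x_j\}}{2K}.
\end{equation}

\begin{lemma}\label{lem:remove}
Let $B$ be a feasible bin of $I_1$ and $j$ a dimension. If $|B|<k$, then $\sum_{x\in B}x^\circ_j\le W$. Otherwise, let $e_j$ be a set of $k$ items of $B$ that are heaviest in dimension $j$. Then $\sum_{x\in B'}x^\circ_j\le W$ for every $B'\subseteq B$ that does not contain $e_j$.
\end{lemma}
\begin{pf}
The first claim follows from $x_j^\circ\le U$. For the second, let $y$ be the $k$th largest weight. Let $F$ be the sum of $U-x_j$ over the $k-1$ heaviest items, and let $S\le Ky$ be the total weight of the others. The load is $W-F+S$, so $S\le F$. By~(\ref{eq:geo}), the rounded load is at most
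\[
W-F+S+\frac{F+S}{2K}\le W+\frac SK\le W+y .
\]
Removing any item of $e_j$ lowers it by at least $y$.
\end{pf}

The second kind of threshold adapts to the instance. Let $T=(d+1)^d-1$. We will choose numbers $1=Q_0\le Q_1\le\cdots\le Q_T$, one for each \emph{level}. A dyadic interval is a set $\{a2^i,\ldots,(a+1)2^i-1\}\subseteq[0,2^L)$. The \emph{level-$t$ cell} of an item $x$ in dimension $j$ is the smallest dyadic interval that contains $x_j$ and contains the $j$th weights of at least $N/Q_t$ items of $I_1$. The cells of an item shrink as $t$ grows. In each dimension there are at most $(L+1)Q_t$ cells of level $t$, since at most $Q_t$ have any given length.

The \emph{width} of a cell is its largest element minus its smallest. The \emph{profile} of an item lists the widths of its cells in all dimensions and at all levels. There are at most $(L+1)^{d(T+1)}$ profiles.

We now view a bin $B$ as a list of at most $K$ items, which may be overloaded. Let $\ell_j(B)$ be its load in dimension $j$. Let $E^t_j(B)$ be the largest width of a level-$t$ cell of its items in that dimension; this does not increase with $t$. We call dimension $j$ \emph{$t$-safe} in $B$ if the right endpoints of these cells sum to at most $W$. A $t$-safe dimension is safe at all later levels, and
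\begin{equation}\label{eq:safe}
\ell_j(B)+KE_j^t(B)\le W\quad\mbox{implies that $j$ is $t$-safe.}
\end{equation}

The next lemma makes half of the dimensions of each bin safe. If two similar bins exchange an item, their loads change by opposite vectors. So one of the two gains room in at least half of the dimensions that change noticeably. We orient each pair of bins accordingly and shift items along a Hamiltonian path.

\begin{lemma}\label{lem:half}
The numbers $Q_t$ can be chosen, with $Q_T=L^{O(1)}$, so that there are at most $\OPT(I_1)$ disjoint bins with the following properties.
\begin{enumerate}
\item[(a)] They contain all but $\eta\,\OPT(I_1)+L^{O(1)}$ items of $I_1$.
\item[(b)] Each has, position by position, the same vectors $x^\circ$ as some feasible bin of $I_1$.
\item[(c)] In each, all but at most $m$ dimensions are $T$-safe.
\end{enumerate}
\end{lemma}
\begin{pf}
We start from an optimal packing and modify it in $d$ rounds. Each bin carries a \emph{state}, consisting of a set $J$ of undecided dimensions and a window $[s,t]$ of levels. Initially $J=\{1,\ldots,d\}$ and the window is $[0,T]$. After $r$ rounds, every bin will satisfy:
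\begin{enumerate}
\item[(i)] $\ell_j(B)\le W+(2^r-1)KE_j^t(B)$ for all $j\in J$;
\item[(ii)] at least half of the dimensions outside $J$ are $s$-safe;
\item[(iii)] either $J=\emptyset$, or $|J|\le d-r$ and the window has at least $(d+1)^{d-r}$ levels.
\end{enumerate}
These hold for $r=0$. For $r=d$ they give $J=\emptyset$, and hence (c).

Consider round $r+1$, and put $A=2^rK$. Bins with $J=\emptyset$ are left alone. We sort the others into \emph{groups}. Two bins are in the same group if they have the same state and the same length, and their items agree, position by position, in $x^\circ$, in profile, and in all level-$s$ cells. The number of groups whose window starts at $s$ is at most
\[
G_s=2^d(T+1)K\Big(|\Theta^\circ|^d\,(L+1)^{d(T+1)}\,\big((L+1)Q_s\big)^d\Big)^K .
\]
Fix a group. The numbers $E^u_j$ are the same for all its bins. Choose $j_0\in J$ and put $E=E^{s+1}_{j_0}$.

Suppose first that $E=0$. Then $E^t_{j_0}=0$, so $j_0$ is $(s+1)$-safe by (i) and~(\ref{eq:safe}). We remove $j_0$ from $J$ and use the window $[s+1,t]$. The invariants are preserved.

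Now let $E>0$. Choose a position $i$ at which the level-$(s+1)$ cell in dimension $j_0$ has width $E$. Say that two bins of the group \emph{clash} if their $i$th items differ by at most $AE$ in dimension $j_0$. Since cells are minimal, each of these weights lies in a dyadic interval of length $(E+1)/2$ that holds fewer than $N/Q_{s+1}$ items. An interval of radius $AE$ meets at most $4A+1$ dyadic intervals of that length. So each bin clashes with fewer than $(4A+1)N/Q_{s+1}$ others. Greedy coloring splits the group into at most $(4A+1)N/Q_{s+1}+1$ \emph{classes} without clashes.

Take two bins $B,B'$ of a class, and let $z$ be the $i$th item of $B'$ minus the $i$th item of $B$. For $s+1\le u\le t$, put
\[
D_u=\{j\in J:\ |z_j|>AE^u_j\}.
\]
These sets grow with $u$ and all contain $j_0$, so they take at most $d$ values. Let $[s',t']$ be the first longest interval on which $D_u$ is constant, and let $D$ be its value there. This interval has at least $(t-s)/d\ge(d+1)^{d-r-1}$ levels.

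Neither $D$ nor $[s',t']$ depends on the order of $B$ and $B'$, and $z_j\neq0$ for $j\in D$. Hence at least one of $z$ and $-z$ is negative on at least half of $D$. We direct the pair from $B$ to $B'$ if $z$ is, and from $B'$ to $B$ if $-z$ is, choosing either direction if both are. This turns the class into a tournament, and every tournament has a Hamiltonian path $B_1\to B_2\to\cdots\to B_p$.

For each $a<p$, replace the $i$th item of $B_a$ by the $i$th item of $B_{a+1}$. Give $B_a$ the state $(J\setminus D,[s',t'])$ that belongs to this pair. Discard the old $i$th item of $B_1$ and the remaining items of $B_p$, at most $K$ items in all.

We check the invariants for the new $B_a$. Its new item has the same $x^\circ$, profile and level-$s$ cells as the old one. So (b) is preserved, the numbers $E^u_j$ are unchanged, and $s$-safe dimensions stay safe. If $j\in D$ and $z_j<0$, the new load is less than
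\[
W+(2^r-1)KE^t_j-AE^{s'}_j\le W-KE_j^{s'},
\]
so $j$ is $s'$-safe. This covers at least half of $D$, which gives (ii). If $j\in J\setminus D$, the new load is at most
\[
W+(2^r-1)KE_j^t+AE_j^{t'}\le W+(2^{r+1}-1)KE_j^{t'},
\]
which gives (i). Finally, (iii) holds because $D\ne\emptyset$.

It remains to count the discarded items. Define
\[
Q_{s+1}=2^{d+2}\,d\,T\,K^3G_s/\eta\qquad(0\le s<T).
\]
As $T$ is a constant, all $Q_s$ and $G_s$ are $L^{O(1)}$. We have $4A+1\le2^{d+2}K$. So in one round, the groups whose window starts at $s$ lose at most $\eta N/(dTK)+KG_s$ items. Summing over the $T$ values of $s$ and the $d$ rounds gives $\eta N/K+L^{O(1)}$. This proves (a), since $N\le K\,\OPT(I_1)$.
\end{pf}

The dimensions that are not safe will be repaired by Lemma~\ref{lem:remove}. The cost of doing so is $\chi(m,k)$, which we bound by a variant of the greedy set cover argument.

\begin{lemma}\label{lem:chi}
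$\chi(m,k)\le\frac k{k-1}\,m^{1/k}$. Moreover, $\chi(2,k)\le\frac k{k-1}$ and $\chi(3,k)\le\frac{3k}{3k-4}$.
\end{lemma}
\begin{pf}
By LP duality, it suffices to take nonnegative vertex weights $w$ of total $1$ and find an independent set whose weight is at least the reciprocal of the bound.

We show by induction that with $m$ edges there is an independent set of weight at least $\prod_{i=1}^m(1-\frac1{ki})$. The degrees sum to $km$, so some vertex of degree $g\ge1$ has weight at most $g/(km)$. Delete it and its edges. The remaining weight is at least
\[
1-\frac g{km}=\prod_{i=0}^{g-1}\Big(1-\frac1{km-i}\Big)\ge\prod_{i=0}^{g-1}\Big(1-\frac1{k(m-i)}\Big),
\]
and the induction hypothesis applies to the remaining $m-g$ edges. Since $1-\frac1{ki}\ge(1-\frac1i)^{1/k}$ for $i\ge2$, the whole product is at least $(1-\frac1k)m^{-1/k}$.

For $m\le3$, minimize $\sum_v w_vz_v$ subject to $z\ge0$ and $\sum_{v\in e}z_v\ge1$ for each edge $e$. Setting every $z_v=1/k$ shows that the value is at most $1/k$. The positive entries of an optimal vertex solve a nonsingular $0/1$ system of order at most $m$ with right-hand side all ones. Such a matrix has determinant $\pm1$ unless it is the incidence matrix of a triangle.

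If the determinant is $\pm1$, the solution is integral, and its support meets every edge and weighs at most $1/k$. Otherwise $m=3$ and the solution is $(\frac12,\frac12,\frac12)$. Then the two lightest of the three vertices meet every edge and weigh at most $4/(3k)$. In both cases the complement is the required independent set.
\end{pf}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} can be implemented in $O(n)$ time with $O(\sqrt n)$ words of extra memory. It makes $O(1)$ read-only scans and then at most $n$ swaps.
\end{lemma}
\begin{pf}
The leading bit of a weight can be found in constant time~\cite{FW}. So one scan counts the small items of each rounded vector. This determines the $L^{O(1)}$ kinds of bundles and their multiplicities.

Write each weight as $O(1)$ digits of $\lceil\frac13\log_2n\rceil$ bits. We find the quantiles one digit per scan, starting with the most significant. For each dimension we keep a trie of the at most $Q$ prefixes found so far, with a table of $O(n^{1/3})$ entries at each node. A scan counts, at each leaf, the weights that continue with each digit; bundles are counted with their multiplicities. In the final trie, every entry without a child stores the quantile to which its weights are rounded. Thus $\hat x$ is found in constant time, and one more scan counts the vectors of $\hat I$.

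The linear program has at most $Q^d$ rows and $(Q^d+1)^K$ columns, so it is solved in time $L^{O(1)}$. Define the \emph{kind} of an item of $I$ to be its vector after line 1 if it is small, and $\hat x$ otherwise. Assign items and bundles to the slots of the solution, kind by kind, and delete the surplus slots. The packing is then described by $L^{O(1)}$ blocks of identical bins, where each bin consists of $O(1)$ runs of items of one kind. This description prescribes a kind for every array position, and it also gives the bin boundaries.

For each kind, keep a pointer to its next unfilled position. It can be advanced in constant time. Repeatedly take the item at one of the pointers and swap it into the next unfilled position of its own kind. Each such step fills one position for good.
\end{pf}

\begin{theorem}\label{thm:alg}
Fix $d\ge2$, $0<\rho\le1$, $\varepsilon>0$ and $b$. On instances with integer weights at most $\rho W$ and $W\le n^b$, Algorithm~\ref{alg} runs in $\Theta(n)$ time and uses at most
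\[
\big(\chi(\lfloor d/2\rfloor,k)+\varepsilon\big)\OPT(I)+(\log n)^{O(1)}
\]
bins. Hence $R_1(d,\rho)\le\frac k{k-1}\lfloor d/2\rfloor^{1/k}$. Moreover, $R_1(d,\rho)\le\frac k{k-1}$ for $d\le5$, and $R_1(d,\rho)\le\frac{3k}{3k-4}$ for $d\le7$.
\end{theorem}
\begin{pf}
Let $\Theta_j$ consist of $\Theta^\circ$ and the right endpoints of the level-$T$ cells in dimension $j$. These sets have total size $P=L^{O(1)}$. Choose $c_0$ so that $Q\ge PK/\eta$, and define $x^+$ as in Lemma~\ref{lem:quant}.

Take a bin $B$ from Lemma~\ref{lem:half}. In a $T$-safe dimension, the weights $x_j^+$ of $B$ sum to at most $W$. For each of the at most $m$ other dimensions, apply Lemma~\ref{lem:remove} to the feasible bin from property (b). Either $|B|<k$ and $B$ is feasible for the weights $x^+$, or we obtain a set $e_j$ of $k$ positions. Since $x^+\le x^\circ$, every set of positions that contains none of the sets $e_j$ is feasible for the weights $x^+$. So $B$ has a fractional cover of weight at most $\chi(m,k)$ by such feasible sets.

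Remove the exceptional items of Lemma~\ref{lem:quant} from these sets. There are at most $PN/Q\le\eta\,\OPT(I_1)$ of them. Give each of them, and each item discarded in Lemma~\ref{lem:half}, a bin of its own. This shows that
\[
\LP(\hat I)\le\big(\chi(m,k)+2\eta\big)\OPT(I_1)+L^{O(1)}.
\]
By~(\ref{eq:lp}), line 5 adds at most $Q^d$ bins, and line 2 uses $L^{O(1)}$ bins. Lemma~\ref{lem:bundle} now gives the stated bound when $\eta$ is small enough. The other claims follow from Lemmas~\ref{lem:chi} and~\ref{lem:time}.
\end{pf}

\section{Lower Bounds}

Consider 3-CNF formulas with $\mu$ clauses in which each variable occurs at most $\Delta$ times. Call such a formula \emph{far} if every assignment violates more than $\gamma\mu$ clauses. Gap-ETH~\cite{Din,MR} states that there are constants $\Delta$, $\gamma>0$ and $\xi>0$ such that no algorithm distinguishes satisfiable formulas from far ones in time $O(2^{\xi\mu})$. By the sparsification lemma, ETH is the same statement with $\gamma=0$~\cite{IPZ}.

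Fix $c\ge1$. Put $\sigma=(\Delta+1)^3$, and fix an integer $h\ge\sigma$ with $h>20c\sigma/\xi$. Under Gap-ETH, also fix an integer $k_0\ge2$ with $\sigma(1-1/h)^{k_0}\le\gamma/2$. These constants do not depend on $d$ or $\rho$.

We will distribute the verification of a formula among the vertices of a hypergraph, and each possible view of a vertex will become an item. Giving each vertex a small share of the clauses is a standard use of Gap-ETH~\cite{CCK}. We also make the view of each vertex uniformly random, whatever the satisfying assignment is. This is what allows all items to be packed.

\medskip\noindent{\it Checks.}
All arithmetic on bits is modulo 2. Replace each variable by $\Delta+1$ bits, called its \emph{shares}, whose sum is its value. The indicator that a clause $C$ is violated is a product of at most three sums of $\Delta+1$ terms. Expanding it, and padding with zeros, we write it as $f_{C,0}+\cdots+f_{C,\sigma-1}$. Each $f_{C,i}$ depends on at most one share of each variable of $C$.

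Introduce \emph{mask} bits $w_{C,i}$, with $i$ taken modulo $\sigma$. The \emph{check} $(C,i)$ is the equation
\[
w_{C,i+1}=w_{C,i}+f_{C,i}.
\]
It involves at most five bits. If all $\sigma$ checks of $C$ hold, then adding them shows that $C$ is satisfied.

\medskip\noindent{\it Records.}
Let $V$ be a fixed finite set. Let $\Pi$ be a fixed list of maps $V\to\{0,\ldots,h-1\}$ in which every vertex takes every value equally often. Assign the maps to the clauses in round-robin order, and let $\pi_C$ be the map of $C$. Vertex $v$ receives the check $(C,\pi_C(v))$ whenever $\pi_C(v)<\sigma$. It thus receives at most one check per clause, and its checks involve at most
\[
\ell=5\lceil\sigma\mu/h+|\Pi|\rceil
\]
bits. A \emph{record} of $v$ is an assignment to these bits that satisfies the checks of $v$. Two records \emph{agree} if they coincide on their common bits. A set $S\subseteq V$ is \emph{covering} if, for all but at most $\gamma\mu$ clauses, every check of the clause is received by some vertex of $S$.

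\begin{lemma}\label{lem:records}
The number of records of each vertex is a power of two, and at most $2^\ell$.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is a random assignment to all bits whose restriction to each vertex is a uniformly random record of that vertex.
\item[(b)] If the formula is far, the vertices of a covering set do not have pairwise agreeing records.
\end{enumerate}
\end{lemma}
\begin{pf}
The checks of $v$ belong to different clauses. So a record is given by a free choice of the shares that $v$ sees and of the bit $w_{C,i}$ in each of its checks $(C,i)$. This proves the first claim.

For (a), fix a satisfying assignment. Choose the shares uniformly subject to their sums. Choose each $w_{C,0}$ uniformly and independently, and determine the other masks from the checks. All checks then hold, because every clause is satisfied. Vertex $v$ sees at most $\Delta$ of the $\Delta+1$ shares of each variable, so the shares it sees are independent and uniform. Given all the shares, its bits $w_{C,i}$ are independent and uniform as well.

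For (b), pairwise agreeing records would extend to an assignment of all bits. The sums of the shares would then violate at most $\gamma\mu$ clauses.
\end{pf}

We turn records into items by writing each equation as two opposite inequalities, as in~\cite{Woe,Ray,DKM}.

\begin{lemma}\label{lem:instance}
Let $H$ be a fixed $\kappa$-uniform hypergraph on $V$, where $\kappa\ge k$, with at most $m$ edges and no isolated vertex. Put $M=4^\ell$. In time $M\mu^{O(1)}$ one can build a $d$-dimensional instance with $n=|V|M$ items, integer weights at most $\rho W$, and $W=n^{O(1)}$. Each item is a record of a vertex, and the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\OPT\le(1+o(1))M$.
\item[(b)] If a feasible bin has at least $\kappa$ items from the vertices of an edge, then it has exactly one from each of these vertices, and they agree pairwise.
\end{enumerate}
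\end{lemma}
\begin{pf}
Each vertex contributes $M$ items, among which all its records occur equally often.

For an edge $e$ and a record of a vertex of $e$, we define an integer $z_e$ by its signed digits in base $\kappa+1$. For each pair $u<v$ in $e$ there is one digit that is $1$ for records of $u$ and $-1$ for records of $v$. For each such pair and each bit common to $u$ and $v$, there is one digit that equals this bit for records of $u$ and its negative for records of $v$. All other digits are $0$.

In a sum over $\kappa$ records, every digit lies in $[-\kappa,\kappa]$. So the sum is zero only if every digit sums to zero. This happens exactly when there is one record from each vertex of $e$ and they agree pairwise. Also, $|z_e|<Z=(\kappa+1)^{\kappa^2(\ell+1)}$.

Since $\rho\kappa>1$, we may put $G=Z+\lceil Z/(\rho\kappa-1)\rceil$ and $W=\kappa G$. Each edge $e$ gets two dimensions. In them, the items from vertices of $e$ have weights $G+z_e$ and $G-z_e$, and all other items have weight $0$. Unused dimensions have weight $0$. All weights lie in $[0,G+Z]\subseteq[0,\rho W]$.

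If a bin has $g$ items from $e$, its two loads for $e$ sum to $2gG$. Feasibility forces $g\le\kappa$, and if $g=\kappa$ it forces $\sum z_e=0$. This proves (b).

For (a), the random assignment of Lemma~\ref{lem:records} selects one record per vertex, and these records form a feasible bin. Giving this distribution total weight $M$ covers every record exactly as often as it occurs. So $\LP\le M$, and~(\ref{eq:lp}) gives $\OPT\le M+|V|2^\ell$.
\end{pf}

A bin may hold several items of one vertex, so the relevant independence number counts multisets. Let $\alpha(H)$ be the largest value of $\sum_vy_v$ over nonnegative integers $y_v$ with $\sum_{v\in e}y_v\le\kappa-1$ for every edge $e$.

\begin{lemma}\label{lem:reduce}
Let $H$ be as in Lemma~\ref{lem:instance}, with $m'\le m$ edges.
\begin{enumerate}
\item[(a)] Under ETH, if $\kappa\ge h\ln(hm')$, then $R_c(d,\rho)\ge|V|/\alpha(H)$.
\item[(b)] Under Gap-ETH, if $\kappa\ge k_0$, then $R_c(d,\rho)\ge|V|/\alpha(H)$.
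\item[(c)] Under Gap-ETH, if $\nu\ge k$ and $\binom\nu k\le m$, then $R_c(d,\rho)\ge\nu/\max\{k,k_0\}$.
\end{enumerate}
\end{lemma}
\begin{pf}
Suppose that, for far formulas, every feasible bin holds at most $\alpha$ items. Then far formulas give $\OPT\ge|V|M/\alpha$, while satisfiable ones give $\OPT\le(1+o(1))M$. An algorithm with ratio below $|V|/\alpha$ distinguishes the two cases, even if its additive term is any $o(n)$. As $n=O(2^{10\sigma\mu/h})$, time $O(n^c)$ is $O(2^{\xi\mu/2})$, which contradicts the hypothesis. So it suffices to choose $\Pi$ and bound the size of a bin for far formulas.

(a) A random map misses some value on some edge with probability at most $m'h(1-1/h)^\kappa<1$. Take a map that misses none, and let $\Pi$ consist of its $h$ shifts modulo $h$. Then every edge is covering, with $\gamma=0$. By Lemmas~\ref{lem:records}(b) and~\ref{lem:instance}(b), a bin has at most $\kappa-1$ items from each edge. So it has at most $\alpha(H)$ items.

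(b) Let $\Pi$ consist of all maps. On a set of at least $k_0$ vertices, at most a fraction $\sigma(1-1/h)^{k_0}\le\gamma/2$ of the maps miss one of the values $0,\ldots,\sigma-1$. This affects at most $\gamma\mu/2+|\Pi|$ clauses. So for large $\mu$ every such set is covering, and we conclude as in (a).

(c) Use the same $\Pi$, and let $H$ be the complete $k$-uniform hypergraph on $\nu$ vertices. Suppose that a bin has $\max\{k,k_0\}$ items. Any $k$ of them come from the vertices of one edge, so by Lemma~\ref{lem:instance}(b) they come from distinct vertices and agree pairwise. As $k\ge2$, the same is true of all of them. Their vertices form a covering set, which contradicts Lemma~\ref{lem:records}(b).
\end{pf}

Complete hypergraphs lose a constant factor, which matters when $d^{1/k}$ is bounded. In that range we use random hypergraphs, analyzed by the $\varepsilon$-net argument of~\cite{HW}.

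\begin{lemma}\label{lem:random}
Let $\kappa\ge2$, $\nu>\kappa^2$ and $\lambda\ge1$ be integers. There is a $\lambda\kappa$-uniform hypergraph $H$ with $\lambda\nu$ vertices, none of them isolated, that has at most $\lceil4\nu^3(\nu/\kappa^2)^\kappa\rceil$ edges and satisfies $\alpha(H)\le\lambda\nu-(\nu-\kappa^2)$.
\end{lemma}
\begin{pf}
Put $g=\nu-\kappa^2$, and let $V$ have $\nu$ elements. For $u\in\mathbb Z^V$ and $S\subseteq V$, write $u(S)=\sum_{v\in S}u_v$. Suppose that $u(V)\le g$, and remove the $g$ largest entries. The remaining set $V'$ has $\kappa^2$ elements and $u(V')\le0$. Indeed, either all removed entries are at least $1$, or all remaining entries are at most $0$.

A random $\kappa$-subset of $V$ lies in $V'$ with probability
\[
p=\binom{\kappa^2}{\kappa}\Big/\binom\nu\kappa\ge\Big(\frac{\kappa^2-\kappa}{\nu}\Big)^\kappa\ge\frac14\Big(\frac{\kappa^2}\nu\Big)^\kappa .
\]
Every partition of $V'$ into $\kappa$ sets of size $\kappa$ has a part with nonpositive sum. So the family $\mathcal F_u=\{e:|e|=\kappa,\ u(e)\le0\}$ contains at least a fraction $p/\kappa\ge p/\nu$ of all $\kappa$-subsets of $V$.

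Homogeneous halfspaces in $\mathbb R^\nu$ have VC-dimension $\nu$. By the Sauer--Shelah lemma there are at most $(\binom\nu\kappa+1)^\nu\le2^{\nu^2}$ distinct families $\mathcal F_u$. A sample of $\lceil\nu^3/p\rceil$ random $\kappa$-subsets misses a given one of the above families with probability at most $e^{-\nu^2}$. So some sample meets them all, and we take its sets as edges. Then every $u\in\mathbb Z^V$ that has $u(e)\ge1$ on all edges satisfies $u(V)>g$. In particular no vertex is isolated, since its entry could be made arbitrarily negative.

Now replace each vertex by $\lambda$ copies, in every edge that contains it. Given $y$ as in the definition of $\alpha(H)$, let $u_v$ be $\lambda$ minus the sum of $y$ over the copies of $v$. Then $u(e)\ge1$ on all edges, so the total of $y$ is $\lambda\nu-u(V)<\lambda\nu-g$.
\end{pf}

\begin{theorem}\label{thm:low}
Fix $c\ge1$, and let $k=\lfloor1/\rho\rfloor+1$.
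\begin{enumerate}
\item[(a)] Assume ETH. There is $\rho_0>0$, depending only on $c$, such that for all $\rho\le\rho_0$,
\[
R_c(d,\rho)=\frac k{k-1}<\frac1{1-\rho}\quad\mbox{for }2\le d\le5,\qquad
R_c(d,\rho)>\frac1{1-\rho}\quad\mbox{for }d\ge6 .
\]
If in addition $k$ is even, then $R_c(6,\rho)=R_c(7,\rho)=\frac{3k}{3k-4}$.
\item[(b)] Assume Gap-ETH. There is $k_0$, depending only on $c$, such that for all $d\ge2$ and $0<\rho\le1$,
\[
\frac{d^{1/k}}{5k_0}\le R_c(d,\rho)\le2d^{1/k}.
\]
Moreover, $\ln R_c(d,\rho)=(1+o(1))(\ln d)/k$ as $d\to\infty$, uniformly in $\rho$.
\end{enumerate}
\end{theorem}
\begin{pf}
All upper bounds follow from Theorem~\ref{thm:alg}.

(a) Let $\rho_0=\min\{1/7,\,1/(h\ln3h)\}$. Then Lemma~\ref{lem:reduce}(a) applies to hypergraphs with at most three edges and $\kappa\ge k$. A single edge of size $k$ has $\alpha=k-1$, which gives $R_c\ge k/(k-1)$.

For $d\ge6$, let $\kappa$ be the even one of $k$ and $k+1$. Take three disjoint sets of $\kappa/2$ vertices, and let the edges be their pairwise unions. Adding the three constraints gives $\alpha\le\lfloor3(\kappa-1)/2\rfloor=3\kappa/2-2$. Hence $R_c\ge3\kappa/(3\kappa-4)$. This exceeds $1/(1-\rho)$, because $\kappa\le1/\rho+2$ and $\rho<1/6$.

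(b) Let $\nu$ be the largest integer with $\binom\nu k\le m$. Then $\nu\ge k$, and $\nu\ge\lfloor km^{1/k}/e\rfloor$ because $\binom\nu k\le(e\nu/k)^k$. So $\nu\ge km^{1/k}/(2e)$. Lemma~\ref{lem:reduce}(c) and $m\ge d/3$ give
\[
R_c\ge\frac{m^{1/k}}{ek_0}\ge\frac{d^{1/k}}{5k_0}.
\]

For the last claim, Theorem~\ref{thm:alg} gives $\ln R_c\le(2+\ln m)/k$. If $k\le\sqrt{\ln m}$, the bound just proved gives $\ln R_c\ge(1-o(1))(\ln m)/k$. So let $k>\sqrt{\ln m}$, which exceeds $k_0$ for large $m$.

Fix $0<\theta<1$. For an integer $\kappa$ with $\sqrt{\ln m}\le\kappa\le(\ln m)^3$, put $\nu=\lfloor\kappa^2m^{(1-\theta)/\kappa}\rfloor$. Then $\nu=m^{o(1)}$, so for large $m$ the hypergraphs of Lemma~\ref{lem:random} have at most $4\nu^3m^{1-\theta}+1\le m$ edges. Also
\[
\ln(\nu/\kappa^2)=(1-\theta-o(1))(\ln m)/\kappa .
\]
If $k\le(\ln m)^3$, take $\kappa=k$ and $\lambda=1$. Lemma~\ref{lem:reduce}(b) gives $R_c\ge\nu/\kappa^2$, so $\ln R_c\ge(1-\theta-o(1))(\ln m)/k$.

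Otherwise take $\kappa=\lceil(\ln m)^2\rceil$ and $\lambda=\lceil k/\kappa\rceil$. Then $k\le\lambda\kappa\le(1+o(1))k$ and $\ln(\nu/\kappa^2)=o(1)$. Lemma~\ref{lem:reduce}(b) gives
\[
\ln R_c\ge\frac{1-\kappa^2/\nu}{\lambda}=(1-o(1))\frac{\ln(\nu/\kappa^2)}\lambda\ge(1-\theta-o(1))\frac{\ln m}k .
\]
The error terms do not depend on $k$. Since $\theta$ is arbitrary and $\ln m=\ln d-O(1)$, the claim follows.
\end{pf}

\section{Conclusions}

We considered vector packing with polynomially bounded integer weights of at most $\rho$ times the capacity, with a polylogarithmic additive term. Rounding each dimension to its quantiles and solving one small linear program takes linear time and gives the ratio $O(d^{1/k})$, where $k=\lfloor1/\rho\rfloor+1$. Under Gap-ETH, no running time of the form $f(d,\rho)\,n^c$ improves this by more than a factor that depends only on $c$. Under ETH and for small $\rho$, the algorithm is optimal for $2\le d\le5$, and five is the last dimension in which $1/(1-\rho)$ can be reached in linear time.

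We have not determined the exact ratio for $d\ge8$, for $d\in\{6,7\}$ with odd $k$, or for large $\rho$. It is also open whether ETH can replace Gap-ETH in Theorem~\ref{thm:low}(b). Finally, the algorithm of~\cite{OPR} needs constant extra memory and an additive term of one bin. It would be interesting to know whether an equally simple algorithm reaches $1/(1-\rho)$ in three, four and five dimensions.

\end{document}
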